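# Simultaneous Rank Degeneracy in Partitioned Matrices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let the columns of a real $m\times n$ matrix $A$ be divided into $k$ blocks, and suppose that every submatrix made up of whole blocks has a sharply determined numerical rank. Each of these submatrices is then near a matrix that has this rank exactly. Is there a single matrix $B$ near $A$ that has all of these ranks at once?

The question arises when the numerical rank of Golub, Klema, and Stewart [8] is used to compare linear models. The blocks are then factors, and differences of ranks are degrees of freedom. The analysis of the Longley data in [8] already combines a rank decision for a matrix with one for a subset of its columns. If $B$ exists, such decisions describe one nearby design. If it does not, they may be individually sound and jointly contradictory.

We ask for guarantees that do not depend on $m$ and $n$, and we find that the answer turns on the number of blocks. Suppose that no union of blocks has a singular value strictly between $\varepsilon$ and $\delta$, and that $\varepsilon/\|A\|$ is at most a suitable absolute constant times a fixed power of $\delta/\|A\|$. Up to factors polynomial in $\|A\|/\delta$, the results are these.

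- For $k\le 3$ there is a $B$ within $\varepsilon$ of $A$.
- For $k=4$ there is a $B$ within $\sqrt{\varepsilon\|A\|}$ of $A$, and the square root cannot be improved.
- For $k=5$ the numerical ranks obey every linear inequality that true ranks obey. Nevertheless every $B$ may be at least a fixed distance from $A$, while $\|A\|/\delta$ is bounded and $\varepsilon$ is exponentially small in $n$.
- For $k=6$, with the same bounds on $\|A\|/\delta$ and $\varepsilon$, the numerical ranks may be those of no matrix whatever.

Section 2 contains the definitions. In Section 3 we construct $B$ for four blocks or fewer. Sections 4 and 5 treat the inequalities satisfied by ranks, and Section 6 gives the examples that establish the negative results.

Several earlier lines of work bear on ours. Lowering a single rank by perturbing part of a matrix is treated in [3,7]. Systems of four subspaces were classified by Gelfand and Ponomarev [6] and studied in Hilbert space in [5]. We borrow from that theory a splitting and the representation of an operator by four subspaces, but not the classification. The linear inequalities for exact ranks were determined for four subspaces in [9,10] and for five by Dougherty, Freiling, and Zeger [4], whose theorem we use. Approximate realizations in which the ranks themselves may be slightly wrong are studied in [11]. Voiculescu's almost commuting unitary matrices [12] are the classical example of approximate relations that cannot be corrected uniformly in the dimension. We know of no earlier treatment of the question posed here.

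All norms are Euclidean or spectral. The column space of $X$ is $R(X)$, its pseudo-inverse is $X^+$, and $\inf(X)=\min_{\|x\|=1}\|Xx\|$. Its singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros, with $\sigma_0=\infty$. We do not require $m\ge n$; zero rows may be appended to our examples without affecting the arguments.

## 2. Simultaneous Rank Degeneracy

In the terminology of [8], a matrix $X$ has numerical rank $(\delta,\varepsilon,r)_2$ exactly when
$$\sigma_r(X)\ge\delta>\varepsilon\ge\sigma_{r+1}(X).$$
Let $A=(A_1,\dots,A_k)$. For $S\subseteq\{1,\dots,k\}$ let $A_S$ consist of the blocks $A_i$ with $i\in S$. We write sets without braces, so that $A_{134}=(A_1,A_3,A_4)$.

**Definition 2.1.** Let $0<\varepsilon<\delta\le\|A\|$. The partitioned matrix $A$ has the *gap* $(\delta,\varepsilon)$ if each $A_S$ has numerical rank $(\delta,\varepsilon,r_S)_2$ for some $r_S$, where $r_\emptyset=0$. A *realization* of these ranks is a matrix $B$, of the same size and partitioned in the same way, with $\operatorname{rank}(B_S)=r_S$ for all $S$.

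Let $V_S$ be the $\varepsilon$-section of $R(A_S)$, that is, the span of the first $r_S$ left singular vectors of $A_S$. Let $P_S$ be the orthogonal projection onto it. Every unit vector of $V_S$ has the form $A_Sx$ with $\|x\|\le1/\delta$, and so is within $\|A-B\|/\delta$ of $R(B_S)$. If $B$ is a realization, the two spaces have the same dimension, and hence
$$\|P_S-B_SB_S^+\|\le\|A-B\|/\delta .$$
Thus a nearby realization accounts for the truncated least squares residuals of all the submodels, as well as for their degrees of freedom.

For one matrix the ratio $\varepsilon/\delta$ measures how well the rank is determined. For several, the number
$$\kappa=\|A\|/\delta$$
must also enter.

**Example 2.2.** Let $0<t<1$, and take as blocks the three columns of
$$A=\begin{pmatrix}t&1&1\\0&t&-t\end{pmatrix}.$$
The matrices $A_{12}$ and $A_{13}$ have determinant $\pm t^2$ and norm at least one. The singular values of $A_{23}$ are $\sqrt2$ and $\sqrt2\,t$. Hence $A$ has the gap $(t,t^2)$, with $r_1=r_{12}=r_{13}=1$ and $r_{123}=2$. There is no realization, although $\varepsilon/\delta$ is as small as we please.

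Our positive results therefore assume that
$$C\kappa^p\varepsilon\le\|A\| \tag{2.1}$$
for suitable absolute constants $C$ and $p$, which we make no attempt to optimize.

In the proofs of Sections 3 and 4 we normalize $\|A\|=1$. The symbol $O(x)$ denotes a quantity whose norm is at most $x$ times a fixed polynomial in $\kappa$, *independent of all dimensions*. A matrix $X=O(1)$ has *clear rank* $r$ if
$$\sigma_{r+1}(X)=O(\varepsilon),\qquad 1/\sigma_r(X)=O(1).$$
Each proof has a bounded number of steps. By taking $C$ and $p$ large in (2.1), we may therefore assume that every $O(\sqrt\varepsilon)$ that occurs is small compared with the reciprocal of every $O(1)$ that occurs. Clear rank is then unchanged by perturbations $O(\varepsilon)$. It is also unchanged on multiplication by *well conditioned* matrices, by which we mean matrices that are $O(1)$ together with their inverses.

## 3. Construction of a Nearby Matrix: Four Blocks or Fewer

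The construction ends by correcting an approximate equation $YN\approx0$ without disturbing certain zeros of $N$. We treat this step first. Cutting the spectrum to make a small product vanish is a familiar device in operator theory (cf. [1]); the point here is that the zeros can be restored afterward.

**Lemma 3.1.** Let $Y$ and $N$ be $O(1)$, with $YN=O(\varepsilon)$, and let the rows of $N$ be divided into four blocks. For $i=1,\dots,4$ let $N^{(i)}$ be a set of columns of $N$ whose $i$-th block row is zero, and suppose that $1/\inf(N^{(i)})=O(1)$. Then there are matrices
$$\hat Y=Y+O(\sqrt\varepsilon),\qquad \hat N=N+O(\sqrt\varepsilon)$$
such that $\hat Y\hat N=0$ and the $i$-th block row of $\hat N^{(i)}$ is zero for each $i$.

**Proof.** Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $N$ whose singular values exceed $\sqrt\varepsilon$. Then $\Pi=NG$ with $\|G\|\le\varepsilon^{-1/2}$, so that $Y\Pi=O(\sqrt\varepsilon)$. Moreover $M=\Pi N$ differs from $N$ by at most $\sqrt\varepsilon$. Hence each $M^{(i)}$ has a left inverse $K_i=O(1)$.

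Let $E_i$ be the coordinate projection onto the $i$-th block of rows. Since $E_iM^{(i)}=O(\sqrt\varepsilon)$, the matrix
$$L=I-\sum_{i=1}^4E_iM^{(i)}K_i$$
is $I+O(\sqrt\varepsilon)$. It satisfies
$$E_iLM^{(i)}=E_iM^{(i)}-E_iM^{(i)}K_iM^{(i)}=0.$$
Take $\hat N=LM$ and $\hat Y=Y(I-\Pi)L^{-1}$. □

**Theorem 3.2.** There are absolute constants $C$ and $p$ with the following property. If $A$ has $k\le4$ blocks and a gap $(\delta,\varepsilon)$ satisfying (2.1), then its numerical ranks have a realization $B$ with
$$\|A-B\|\le\begin{cases}C\kappa^p\varepsilon,&k\le3,\\ C\kappa^p\sqrt{\varepsilon\|A\|},&k=4.\end{cases}$$

**Proof.** It is enough to find $B=A+O(\varepsilon)$, or $B=A+O(\sqrt\varepsilon)$ when $k=4$, with $\operatorname{rank}(B_S)\le r_S$ for all $S$. The opposite inequalities follow from $\|A-B\|<\delta$.

We use only that each $A_S$ has clear rank $r_S$. The following operations preserve this hypothesis, and a solution of the new problem yields one of the old.

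1. Perturb $A$ by $O(\varepsilon)$.
2. Multiply $A$ on the left, or one block on the right, by a well conditioned matrix.
3. Delete zero rows or columns.
4. If $A_i=\operatorname{diag}(I_\ell,\tilde A_i)$ and the first $\ell$ rows of the other blocks vanish, delete the rows and columns of $I_\ell$. Decrease $r_S$ by $\ell$ for every $S$ containing $i$.

*Reduction.* By the singular value decomposition and the first three operations, we may assume that $A$ has clear rank $m$.

Fix $i$, let $i'$ be the set of the other indices, and put $\ell=m-r_{i'}$. After an orthogonal transformation of the rows and a perturbation $O(\varepsilon)$, the first $\ell$ rows of $A_{i'}$ vanish. Since $A$ has clear rank $m$, the first $\ell$ rows of $A_i$ have clear rank $\ell$. A well conditioned column transformation brings them to the form $(I_\ell,0)$. Eliminate the entries below $I_\ell$ by row operations, which leave the other blocks unchanged, and apply the fourth operation. Now $r_{i'}=m$.

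Do this for each $i$ in turn. A later step reduces $m$ and an earlier $r_{i'}$ by the same amount, so the equalities already obtained persist. Finally, use the singular value decomposition of each block to replace it by $r_i$ orthonormal columns. We have arranged that
$$A_i^TA_i=I_{r_i},\qquad r_S=m\quad\text{whenever }|S|\ge k-1. \tag{3.1}$$
For $|S|=1$ and for $|S|\ge k-1$, the inequality $\operatorname{rank}(B_S)\le r_S$ now holds for every $B$ of the same size. If $k\le3$ there are no other nonempty sets, and we take $B=A$.

*The six pairs.* Let $k=4$. Let the columns of $Y_i$ be an orthonormal basis for $R(A_i)^\perp$, and put $Y=(Y_1,\dots,Y_4)$. For $i<j$ choose $W_{ij}$ with $m-r_{ij}$ orthonormal columns such that $A_{ij}^TW_{ij}=O(\varepsilon)$. Then
$$Y_iY_i^TW_{ij}=W_{ij}+O(\varepsilon),\qquad Y_jY_j^TW_{ij}=W_{ij}+O(\varepsilon). \tag{3.2}$$
Form a matrix $N$ with four block rows and six block columns. Its block column $ij$ has $Y_i^TW_{ij}$ in row $i$, has $-Y_j^TW_{ij}$ in row $j$, and is zero elsewhere. By (3.2), $YN=O(\varepsilon)$. Let $N^{(i)}$ consist of the three block columns that do not involve $i$.

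We check the hypothesis of Lemma 3.1 for $N^{(4)}$; the other cases are the same. Let $x=(x_{12},x_{13},x_{23})$ be a unit vector, and put $w_{ij}=W_{ij}x_{ij}$ and $\tau=\|N^{(4)}x\|$. The first block row and (3.2) give
$$w_{12}+w_{13}=O(\tau+\varepsilon).$$
Since $A_3^Tw_{13}=O(\varepsilon)$, it follows that $A_3^Tw_{12}=O(\tau+\varepsilon)$, and therefore that $A_{123}^Tw_{12}=O(\tau+\varepsilon)$. But $A_{123}$ has clear rank $m$ by (3.1), so $w_{12}=O(\tau+\varepsilon)$. The same then holds for $w_{13}$ and, by the second block row, for $w_{23}$. Thus $1=O(\tau+\varepsilon)$, which gives $1/\tau=O(1)$.

Apply the lemma. Block column $ij$ of $\hat N$ is still zero outside rows $i$ and $j$, so that
$$\hat Y_i\hat N_{i,ij}=-\hat Y_j\hat N_{j,ij}=W_{ij}+O(\sqrt\varepsilon).$$
This matrix has $m-r_{ij}$ independent columns, and they lie in both $R(\hat Y_i)$ and $R(\hat Y_j)$. Set
$$B_i=(I-\hat Y_i\hat Y_i^+)A_i .$$
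Since $\hat Y_i$ has nearly orthonormal columns and $\hat Y_i^TA_i=O(\sqrt\varepsilon)$, we have $B_i=A_i+O(\sqrt\varepsilon)$. The columns of $B_{ij}$ are orthogonal to $R(\hat Y_i)\cap R(\hat Y_j)$, and hence $\operatorname{rank}(B_{ij})\le r_{ij}$. □

## 4. Rank Inequalities: Five Blocks

We shall see that Theorem 3.2 has no analogue for five blocks. One may still ask whether the numbers $r_S$ can be manipulated as if they were ranks. For any system of numbers $r_S$ write
$$(S;T\mid U)=r_{S\cup U}+r_{T\cup U}-r_{S\cup T\cup U}-r_U ,$$
omitting $U$ when it is empty. For exact ranks this is the dimension of the intersection of the spaces belonging to $S$ and $T$, both taken modulo the space belonging to $U$. The next lemma is the numerical counterpart of this interpretation.

**Lemma 4.1.** Let $A$ have a gap satisfying (2.1), with $\|A\|=1$. Then $(S;T\mid U)\ge0$, and there is a subspace $Z$ of this dimension with the following properties.

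(a) Every unit vector in $Z$ is within $O(\varepsilon)$ of both $V_{S\cup U}$ and $V_{T\cup U}$.

(b) If $z\perp Z$, then
$$\operatorname{dist}(z,V_U)=O\big(\operatorname{dist}(z,V_{S\cup U})+\operatorname{dist}(z,V_{T\cup U})+\varepsilon\|z\|\big).$$

**Proof.** A unit vector of $V_S$ is $A_Sx$ with $\|x\|\le1/\delta$, and $\|(I-P_T)A_T\|\le\varepsilon$. Hence
$$\|(I-P_T)P_S\|\le\varepsilon/\delta\qquad\text{whenever }S\subseteq T. \tag{4.1}$$

For the lemma we may assume that $S$ and $T$ contain $U$. Let $G=(G_S,G_T)$, where the columns of $G_S$ and $G_T$ are orthonormal bases for $V_S$ and $V_T$. There are matrices $X,X'=O(1)$ with
$$G=A_{S\cup T}X,\qquad A_{S\cup T}=GX'+O(\varepsilon).$$
Therefore $G$ has clear rank $r_{S\cup T}$.

The eigenvalues of $G^TG$ that are less than one have the form $1-\cos\theta_j$, where the $\theta_j$ are the canonical angles between $V_S$ and $V_T$ (see [2]). Thus $q=r_S+r_T-r_{S\cup T}$ of these angles are $O(\varepsilon)$, and the others have reciprocals $O(1)$. Let $Z_0\subseteq V_S$ be spanned by the principal vectors belonging to the $q$ small angles. Then $Z_0$ has property (a). For $z\in V_S$ we have $\operatorname{dist}(z,Z_0)=O(\operatorname{dist}(z,V_T))$, and so for every $z$
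$$\operatorname{dist}(z,Z_0)=O\big(\operatorname{dist}(z,V_S)+\operatorname{dist}(z,V_T)\big). \tag{4.2}$$

Let $\Pi$ be the orthogonal projection onto $Z_0$. By (4.1) and (4.2), $\Pi u=u+O(\varepsilon\|u\|)$ for $u\in V_U$. Hence $\Pi V_U$ has dimension $r_U$, and its orthogonal complement $Z$ in $Z_0$ has dimension $q-r_U=(S;T\mid U)$. If $z\perp Z$, then $\Pi z=\Pi u$ for some $u\in V_U$ with $\|u\|\le2\|z\|$. Consequently
$$\|z-u\|\le\operatorname{dist}(z,Z_0)+O(\varepsilon\|z\|),$$
and (b) follows from (4.2). □

We need the following result of Dougherty, Freiling, and Zeger [4, Section 4]. Consider the cone of vectors $(r_S)$, for $S\subseteq\{1,\dots,5\}$ and $r_\emptyset=0$, defined by

- monotonicity and the inequalities $(S;T\mid U)\ge0$;
- Ingleton's inequality $(1;2)\le(1;2\mid3)+(1;2\mid4)+(3;4)$, with arbitrary sets in place of $1,2,3,4$;
- their inequalities (1)–(24), listed in the proof below, under all permutations of the indices.

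Their theorem is that every extreme ray of this cone is generated by the rank vector of five real subspaces.

**Theorem 4.2.** There are absolute constants $C$ and $p$ with the following property. If $A$ has $k\le5$ blocks and a gap satisfying (2.1), then its numerical ranks satisfy every homogeneous linear inequality that holds for the exact ranks of all real matrices with $k$ blocks. In fact, some positive integer multiple of $(r_S)$ is the system of exact ranks of a real partitioned matrix.

**Proof.** By adding zero blocks we may take $k=5$. It suffices to show that $(r_S)$ lies in the cone just described. It is then a nonnegative rational combination of rank vectors, and we can clear denominators and form a direct sum. Monotonicity follows from the interlacing of singular values, and $(S;T\mid U)\ge0$ is in Lemma 4.1.

The proofs in [4] of the remaining inequalities use the dimensions of auxiliary spaces, for which we have no gap. We rearrange these proofs so that such dimensions never appear.

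Each inequality has one, two, or three terms $(S;T)$ on its left side. Let $\mathcal L$ be the external direct sum of the corresponding spaces $Z$ of Lemma 4.1, so that $\dim\mathcal L$ equals the left side. Denote the components of $w\in\mathcal L$ by $x,y,z$, in order. Say that a linear function $f$ of $w$ *lies in* $S$ if
$$\operatorname{dist}(f(w),V_S)=O(\varepsilon\|w\|)\qquad\text{for all }w\in\mathcal L.$$
There are three rules.

(i) The component belonging to a left-hand term $(S;T)$ lies in $S$ and in $T$, by part (a) of the lemma.

(ii) A function that lies in $S$ lies in every larger set, by (4.1). Sums and differences of functions that lie in $S$ also lie in $S$.

(iii) Suppose that $f$ lies in $S\cup U$ and in $T\cup U$. After $\mathcal L$ is replaced by a subspace of codimension at most $(S;T\mid U)$, the function $f$ lies in $U$. Indeed, by part (b) it is enough to impose $f(w)\perp Z$.

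Suppose we apply rule (iii) once for each term on the right side, and that at the end every component lies in $\emptyset$. Then $\|w\|=O(\varepsilon\|w\|)$ on the remaining subspace. That subspace is therefore zero, and the inequality follows.

The list below carries this out. Each line displays an inequality, with the plus signs between its terms omitted. The right-hand terms are written in the order in which they are used, and each is applied to the function in the nearest bracket to its left. Line 0 is Ingleton's inequality, and the other lines are numbered as in [4].

```
 0  (1;2) ≤ [x] (1;2|3)(1;2|4)(3;4)
 1  (1;2) ≤ [x] (1;2|3)(1;2|4)(3;4|5)(1;5)
 2  (1;2) ≤ [x] (1;2|3)(1;3|4)(1;4|5)(2;5)
 3  (1;2) ≤ [x] (1;2|4)(1;4|35)(2;5|3)(1;3)
 4  (1;2) ≤ [x] (1;2|45)(1;5|34)(2;4|3)(1;3)
 5  (1;2) ≤ [x] (1;2|35)(2;3|45)(1;5|4)(2;4|3)(1;3)
 6  (1;2) ≤ [x] (1;2|34)(1;3|45)(2;4|5)(4;5|3)(1;3)
 7  (1;2) ≤ [x] (1;2|45)(2;4|35)(1;5|3)(1;3|4)(2;4)
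 8  (1;2)(1;2) ≤ [x] (1;2|3) [y] (1;2|4) [x+y] (1;2|5)(34;5) [x] (3;4)
 9  (1;2)(1;2) ≤ [x] (1;2|4) [y] (1;2|5) [x+y] (2;45|3)(1;3) [x] (4;5)
10  (1;2)(1;2) ≤ [x] (1;2|3) [y] (1;2|4)
                 [x+y] (1;3|45)(2;4|5)(1;5) [x] (3;4)
11  (1;23) ≤ [x] (1;3|24)(1;2|45)(2;4|35)(1;35)
12  (1;23) ≤ [x] (1;3|25)(3;5|24)(1;2|4)(1;4|5)(2;5|3)(1;3)
13  (1;23) ≤ [x] (1;3|25)(3;5|24)(1;2|4)(2;4|35)(1;35)
14  (1;23) ≤ [x] (1;2|35)(1;3|45)(1;3|24)(2;5|4)(1;4)
15  (1;23) ≤ [x] (1;2|34)(2;4|35)(1;3|5)(1;3|24)(2;5|4)(1;4)
16  (1;23) ≤ [x] (1;2|34)(1;3|24)(2;3|45)(23;4|5)(1;5)
17  (12;34) ≤ [x] (1;4|23)(2;4|13)(1;3|25)(2;3|15)(1;2|45)(3;5|4)(12;4)
18  (1;2)(1;3) ≤ [x] (1;2|4)(2;4|5) [y] (1;3|4)(3;4|5)
                 [x+y] (1;5) [x] (2;3)
19  (1;2)(1;3) ≤ [y] (1;3|4)(3;4|25)
                 [x+y] (1;2|5)(2;5|34)(1;3|4)(4;5) [x] (2;4)
20  (1;2)(1;3) ≤ [x] (1;2|5)(2;5|34)
                 [x+y] (1;3|4)(3;4|5)(1;5|2)(2;4) [x] (2;3)
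21  (1;2)(1;3) ≤ [x] (1;2|35)(2;5|34)(2;3|45) [x+y] (1;3|4)
                 [y] (1;4|5)(3;5) [x] (2;4)
22  (1;2)(1;2)(1;3) ≤ [x] (1;2|3)(2;3|45) [z] (1;3|5)(3;5|24)
                 [x+y+z] (1;2|4) [y] (1;4|5)(2;5) [x+z] (3;4) [x] (2;5)
23  (1;2)(1;23) ≤ [y] (1;2|34)(2;4|35)(1;3|5)(3;5|24)
                 [x+y] (1;2|4)(2;4|35)(1;3|5)(4;5) [x] (2;5)
24  (1;34)(2;34) ≤ [x] (1;3|24)(1;4|25)(1;2|45) [x+y] (12;4|3)(2;3|5)
                 [y] (3;5|4)(2;4) [x] (1;5)
```

At each step the hypothesis of (iii) follows from (i), (ii), and the preceding steps. In line 24, for instance, $x$ lies in $1$ and $34$, and $y$ lies in $2$ and $34$. The first three steps put $x$ in $24$, $25$, and $45$. The sum $x+y$ lies in $12$ and $34$, and is put in $3$. It also lies in $25$, and is put in $5$. Then $y=(x+y)-x$ lies in $45$ as well as in $34$, and is put in $4$ and then in $\emptyset$. Finally $x=(x+y)-y$ lies in $5$ as well as in $1$, and is put in $\emptyset$. □

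## 5. Rank Inequalities: Six Blocks

For six subspaces there is an inequality that admits no such rearrangement. Many inequalities in six variables are known [4], and we make no claim that this one is independent of them. Its interest lies in its failure for numerical rank.

**Theorem 5.1.** Let $\mathcal V_1,\dots,\mathcal V_6$ be subspaces of a finite dimensional space over any field. Put $\mathcal V_S=\sum_{i\in S}\mathcal V_i$ and $r_S=\dim\mathcal V_S$. Then
$$\begin{aligned}r_{1456}-r_{145}\le{}&(r_{26}-r_2)+(r_{1346}-r_{134})\\&+(1;2\mid34)+(3;4\mid12)+(1;4\mid5)+(2;3\mid5).\end{aligned} \tag{5.1}$$

**Proof.** For $i\le4$ let $Q_i$ be the intersection of $\mathcal V_i$ with the sum of the other three of $\mathcal V_1,\dots,\mathcal V_4$. Let $Q=Q_1+\dots+Q_4$.

We have $Q\subseteq\mathcal V_{123}\cap\mathcal V_{124}$. Also $Q\cap\mathcal V_{12}=Q_1+Q_2$. For if $q_1+\dots+q_4=v_1+v_2$ with $q_i\in Q_i$ and $v_i\in\mathcal V_i$, then $v_1-q_1\in Q_1$ and $v_2-q_2\in Q_2$. Hence $Q_1+Q_2$ has codimension at most $(3;4\mid12)$ in $Q$. Likewise $Q_3+Q_4$ has codimension at most $(1;2\mid34)$.

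Let $\pi$ be the quotient map by $\mathcal V_5$, and put $a_i=\dim\pi Q_i$, $a=\dim\pi Q$, and $b=\dim\pi(Q_1+Q_4)$. By what has just been shown,
$$a_1+a_2\ge a-(3;4\mid12),\qquad a_3+a_4\ge a-(1;2\mid34).$$
Since $\dim(\pi\mathcal V_i\cap\pi\mathcal V_j)=(i;j\mid5)$, we also have
$$a_1+a_4\le b+(1;4\mid5),\qquad a_2+a_3\le a+(2;3\mid5).$$
Comparing the two estimates for $a_1+\dots+a_4$, we find that $a-b$ is at most the sum of the last four terms of (5.1).

The image of $Q$ modulo $\mathcal V_{145}$ has dimension at most $a-b$. The space $\mathcal V_6\cap\mathcal V_2\cap\mathcal V_{134}$ lies in $Q$, and its codimension in $\mathcal V_6$ is at most $(r_{26}-r_2)+(r_{1346}-r_{134})$. Since $r_{1456}-r_{145}$ is the dimension of the image of $\mathcal V_6$ modulo $\mathcal V_{145}$, the result follows. □

The proof cancels the numbers $a_i$, which are not determined by the $r_S$. Numerically they need not be well defined. In [8] the sequence $\sigma_{i+1}=\sigma_i/2$ is offered as an instance in which no rank decision is possible. We shall now conceal just such a sequence in a matrix for which every decision about the blocks is sharp.

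## 6. Examples

The three examples of this section prove the following theorem.

**Theorem 6.1.** There are absolute positive constants $\delta$, $c$, $C$, and partitioned matrices of norm at most $3$, as follows.

(a) For every sufficiently small $t>0$ there is a $7\times16$ matrix with four blocks and gap $(\delta,2t^2)$ whose distance from every realization is at least $ct$.

(b) For every sufficiently large $d$ there is a $(6d+1)\times(12d+2)$ matrix with six blocks and gap $(\delta,C2^{-d})$ whose numerical ranks violate (5.1). They are therefore not the ranks of any matrix, of any size, over any field.

(c) The matrix formed by the first five blocks in (b) has realizations, but its distance from each of them is at least $c$.

From here on the constants implied by $O$ are absolute. We shall use the fact that a realization with $\|A-B\|\le\delta/2$ satisfies
$$\|B_S^+\|\le2/\delta. \tag{6.1}$$

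**Example 6.2 (four blocks).** Let $v_1,\dots,v_4\in\mathbb R^3$ be unit vectors pointing to the vertices of a regular tetrahedron, so that $\sum v_i=0$ and $v_i^Tv_j=-1/3$ for $i\ne j$. In $\mathbb R^3\oplus\mathbb R^3\oplus\mathbb R$ define
$$\mathcal W_i=\{(u,\ t\,v_i\times u+\beta v_i,\ t\beta):u\perp v_i,\ \beta\in\mathbb R\}.$$
Let the four columns of $A_i$ be an orthonormal basis for $\mathcal W_i^\perp$.

When $t=0$, any two of the $\mathcal W_i$ meet in a line and any three meet in zero. The ranks of one, two, three, and four blocks are then $4,6,7,7$. By continuity the corresponding singular values stay above a fixed $\delta$ for small $t$. It remains to bound $\sigma_7(A_{ij})$. Put
$$u_{ij}=(v_i\times v_j,\ t(v_i-v_j),\ 0)=-u_{ji}.$$
Since $v_i\times(v_i\times v_j)=-v_i/3-v_j$, the choice $\beta=4t/3$ shows that $u_{ij}$ is within $4t^2/3$ of $\mathcal W_i$. By antisymmetry it is as near to $\mathcal W_j$. As $\|u_{ij}\|\ge\sqrt8/3$, we get $\sigma_7(A_{ij})\le2t^2$. Thus $A$ has the gap $(\delta,2t^2)$.

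Let $B$ be a realization with $\eta=\|A-B\|\le t$. Project $u_{ij}$ onto $R(B_{ij})^\perp$ to obtain $u'_{ij}=-u'_{ji}$. By (6.1), $u'_{ij}=u_{ij}+O(\eta+t^2)$. The vectors
$$s_i=\sum_{j\ne i}u'_{ij}=(0,4tv_i,0)+O(\eta+t^2)$$
satisfy $s_i\perp R(B_i)$ and $\sum s_i=0$.

Now $R(A_i)$ contains $(0,-tv_i,1)$, so $R(B_i)$ contains a vector $z_i=(0,-tv_i,1)+O(\eta)$. With $e=(0,0,1)$ we obtain
$$0=\sum_is_i^T(z_i-e)=-16t^2+O(t\eta+t^3).$$
Hence $\eta\ge ct$ for small $t$, which proves (a).

**Example 6.3 (six blocks).** Define matrices $D,H$ of order $d$ and $(d+1)\times d$ matrices $J,K$ by
$$De_j=2^{1-j}e_j,\qquad He_j=\tfrac12e_{j+1}\ (j<d),\quad He_d=0,$$
$$Je_j=e_j,\qquad Ke_j=\tfrac14e_{j+1}.$$
The example rests on the identity
$$KD-JDH=2^{-d-1}e_{d+1}e_d^T. \tag{6.2}$$
Introduce two partitioned matrices, with $2d$ and $2d+1$ rows:
$$(X_1,X_2,X_3,X_4,X_6)=\begin{pmatrix}I&0&I&I&0\\0&I&I&H&e_1\end{pmatrix},$$
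$$(Y_1,Y_2,Y_3,Y_4,Y_6)=\begin{pmatrix}I&0&I&I&0\\0&I_{d+1}&J&K&e_1\end{pmatrix}.$$
By (6.2), the matrix $G=\operatorname{diag}(D,JD)$ satisfies
$$GX_1=Y_1D,\quad GX_2=Y_2JD,\quad GX_3=Y_3D,\quad GX_4=Y_4D+O(2^{-d}),\quad GX_6=Y_6. \tag{6.3}$$

Partition $I_{4d+1}=(E_1,\dots,E_4)$ conformally with the columns of $(Y_1,\dots,Y_4)$, and set
$$A_i=\begin{pmatrix}E_i&0\\0&X_i\end{pmatrix}\quad(i\le4),\qquad A_6=\begin{pmatrix}0\\X_6\end{pmatrix}.$$
Let the $4d$ columns of $A_5$ be an orthonormal basis for the null space of
$$F=(Y_1,Y_2,Y_3,Y_4,G).$$
Then $\|A\|\le3$. Since $(Y_1,Y_2)$ is an identity matrix, the $2d+1$ singular values of $F$ lie between $1$ and $3$.

We show that every union of blocks has a clear rank, with $2^{-d}$ in the role of $\varepsilon$. Let $S\subseteq\{1,2,3,4,6\}$. Apart from permutations and zero rows, $A_S$ is $\operatorname{diag}(I,X_S)$. Next, multiply $(A_5,A_S)$ on the left by the well conditioned matrix $\binom{A_5^T}{F}$ and eliminate the upper right block by column operations. The result is $\operatorname{diag}(I_{4d},FA_S)$. Here $FA_i=(Y_i,GX_i)$ for $i\le4$, and $FA_6=Y_6$. By (6.3), further well conditioned column operations reduce $FA_S$ to $(Y_S,O(2^{-d}))$. It is therefore enough to examine $X_S$ and $Y_S$.

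*Sets without the index 6.* Single blocks have full clear column rank. Any pair containing the index $2$ is square and well conditioned. The pairs $13$, $14$, $34$ reduce by block elimination to $\operatorname{diag}(I,M)$, where respectively
$$M=I,\ H,\ I-H\quad\text{for }X,\qquad M=J,\ K,\ J-K\quad\text{for }Y.$$
The matrix $H$ has one zero singular value, and its others are $1/2$. In the remaining five cases $\inf(M)\ge1/4$. Every set of three or more blocks contains a well conditioned square pair, with the exception of $Y_{134}$. This matrix reduces to $\operatorname{diag}(I,(J,K))$, and $\sigma_{d+1}(J,K)=1/4$. Thus all these larger sets have full clear row rank.

*Sets with the index 6.* Appending a unit column to a matrix of full clear row rank does not change its clear rank. The other cases are as follows.

- For $S=\emptyset,1,4,14$, the column $X_6$ is orthogonal to $R(X_S)$ and $Y_6$ is orthogonal to $R(Y_S)$. For $S=3$ each is at distance $1/\sqrt2$ from the corresponding space. In these cases the clear rank rises by one.
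- The columns $X_6$ and $Y_6$ already occur in $X_2$ and $Y_2$. Also $Y_6=(Y_3-Y_1)e_1$, and $Y_6=(Y_3-Y_4)x+O(4^{-d})$ for the vector with $x_j=4^{1-j}$. Hence the clear ranks of $X_2$, $Y_2$, $Y_{13}$, and $Y_{34}$ are unchanged.

Thus $A$ has a gap $(\delta,C2^{-d})$ for all large $d$.

We can now evaluate (5.1). The contributions of the $E_i$ to the ranks are additive, and they cancel in each term. Since $X_{12}$ and $X_{34}$ have full row rank, $(1;2\mid34)=(3;4\mid12)=0$. Since $Y_{14}$ and $Y_{23}$ have full column rank, $(1;4\mid5)=(2;3\mid5)=0$. Moreover $r_{26}=r_2$ and $r_{1346}=r_{134}$. But $Y_6$ is orthogonal to $R(Y_{14})$, so that
$$r_{1456}=r_{145}+1. \tag{6.4}$$
For these numerical ranks (5.1) reads $1\le0$. This proves (b).

**Example 6.4 (five blocks).** Delete $A_6$ from the preceding example. The remaining ranks do have a realization. To obtain one, repeat the construction with $G=0$, noting that the clear ranks of $X_S$ and $Y_S$ are exact when $6\notin S$.

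Let $B=(B_1,\dots,B_5)$ be any realization, and suppose that $\eta=\|A_{12345}-B\|\le\delta/2$. Since $X_6=X_2e_1=X_3e_1-X_1e_1$, there is a vector $x=(x_1,x_2,x_3,0)$ of norm $\sqrt3$ with
$$A_{1234}x=0,\qquad A_2x_2=A_6.$$
By (6.1), the vector $x'=x-B_{1234}^+B_{1234}x$ is a null vector of $B_{1234}$ with $x'=x+O(\eta)$. Define $B_6=B_2x'_2$. Then $B_6=A_6+O(\eta)$, and $B_6$ lies in both $R(B_2)$ and $R(B_{134})$.

Apply Theorem 5.1 to the column spaces of $B_1,\dots,B_6$. The first two terms on the right vanish by construction. The last four vanish because $B$ is a realization. Hence $B_{1456}$ has rank $r_{145}$. By (6.4) it must differ from $A_{1456}$ by at least $\delta$, whereas in fact it differs by $O(\eta)$. Therefore $\eta\ge c$, which proves (c) and completes the proof of Theorem 6.1. □

The order of the matrices in the last two examples has to grow. If the dimensions, $\delta$, and a bound on $\|A\|$ are fixed, then any sequence with $\varepsilon\to0$ has a convergent subsequence along which the $r_S$ are constant, and its limit is a realization.

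In summary, a gap condition that is independent of the dimensions guarantees a nearby realization for four blocks but not for five. It guarantees the linear inequalities of rank for five blocks but not for six. We have not determined whether, for five blocks under (2.1), the ranks themselves always have a realization at some distance; Theorem 4.2 gives one only for a multiple of them.

## References

1. C. A. Akemann and G. K. Pedersen, Ideal perturbations of elements in C\*-algebras, Math. Scand. 41 (1977) 117–139.

2. Å. Björck and G. H. Golub, Numerical methods for computing angles between linear subspaces, Math. Comp. 27 (1973) 579–594.

3. J. W. Demmel, The smallest perturbation of a submatrix which lowers the rank and constrained total least squares problems, SIAM J. Numer. Anal. 24 (1987) 199–206.

4. R. Dougherty, C. Freiling, and K. Zeger, Linear rank inequalities on five or more variables, arXiv:0910.0284.

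5. M. Enomoto and Y. Watatani, Relative position of four subspaces in a Hilbert space, Adv. Math. 201 (2006) 263–317.

6. I. M. Gelfand and V. A. Ponomarev, Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space, Colloq. Math. Soc. János Bolyai 5 (1972) 163–237.

7. G. H. Golub, A. Hoffman, and G. W. Stewart, A generalization of the Eckart–Young–Mirsky matrix approximation theorem, Linear Algebra Appl. 88/89 (1987) 317–327.

8. G. Golub, V. Klema, and G. W. Stewart, Rank degeneracy and least squares problems, NBER Working Paper No. 165 (1977).

9. D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, Inequalities for Shannon entropy and Kolmogorov complexity, J. Comput. System Sci. 60 (2000) 442–464.

10. A. W. Ingleton, Representation of matroids, in Combinatorial Mathematics and its Applications, Academic Press, London (1971) 149–167.

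11. L. Kühne and G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

12. D. Voiculescu, Asymptotically commuting finite rank unitary operators without commuting approximants, Acta Sci. Math. (Szeged) 45 (1983) 429–431.
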